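\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Reg}{\operatorname{Reg}_T(H)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Value of Arrival Forecasts in Online Control of Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a perfect forecast of resource arrivals is worth to the
controller of a leaky storage system with adversarial convex costs. Regret is
measured against Simplex Disturbance-Action Control (SDAC) policies with memory
$H\le\infty$, and $\tau$ denotes the retention time. On each arrival sequence, a
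controller without forecasts is compared with the minimax controller that is told
the whole sequence in advance. Allowing an additive term independent of the
horizon, the best achievable ratio of their regrets is
$\Theta(\log(2+\min\{H,\tau\}^2/\tau))$. Thus, a forecast is worth only a constant
factor when $H\le\sqrt\tau$, and a factor of order $\log\tau$ for infinite memory.
The upper bound uses a queueing formula that gives the minimax regret of every
arrival sequence up to this factor, and an explicit controller that attains it.
When droughts are short, this controller improves on the worst-case optimal regret
$\tau^{3/2}\sqrt T$ by a factor of nearly $\sqrt\tau$. The lower bound places
droughts on a Sidon set.
\end{abstract}

\begin{IEEEkeywords}
Online control, storage systems, forecasts, instance-dependent regret,
disturbance-action policies, energy harvesting.
\end{IEEEkeywords}

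\section{Introduction}

\subsection{Motivation and Problem Setting}
\IEEEPARstart{T}{he} supply that feeds a storage device is often easier to predict
than the cost of using it. A solar-powered transmitter knows when night will fall,
but it may know little about future channels and traffic. Does knowing the supply
make it easier to learn how to spend it?

We ask this in the model of Asgari and Neely \cite{asgari2026sdac}, who introduced
SDAC policies. With retention time $\tau$, they obtained regret
$O(\tau^{3/2}\sqrt{T\log(H+1)})$ and a lower bound $\Omega(\tau\sqrt T)$. Asgari
\cite{asgari2026cumulative} then showed that the minimax rate for $T\ge\tau$ is
$\Theta(\tau^{3/2}\sqrt T)$ for every $H$. The arrivals in that lower bound are
fixed in advance. In the worst case, therefore, forecasts do not help and policy
memory costs nothing.

These conclusions concern only the least favorable supply. A forecast could still
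be valuable by revealing that the supply is favorable, and in what way. To measure
this, we compare controllers with and without a forecast on each arrival sequence
separately. Both conclusions then change, and they change at the same memory
length, $H\approx\sqrt\tau$.

\subsection{Model and Information Pattern}
The stored amount obeys $x_{t+1}=\alpha x_t-u_t+w_t$ with $0\le u_t\le\alpha x_t$,
and $\tau=1/(1-\alpha)$. A \emph{forecast-free} controller selects $u_t$ from past
arrivals and past costs. An \emph{informed} controller also knows
$w=(w_1,\ldots,w_T)$ from the start. Neither sees a cost before acting. We write
$R_H(w)$ for the minimax regret of an informed controller on $w$.

\subsection{Contributions}
Let $\Lambda\asymp\log(2+\min\{H,\tau\}^2/\tau)$.
\begin{itemize}
\item \textbf{Arrival complexity.}
We define a number $\Phi(w)$ through a scalar queue served by the arrivals. We
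prove $R_H(w)=\Omega(\Phi(w))$ for every $w$ and $H$
(Theorem~\ref{thm:lower}).

\item \textbf{Forecast-free control.}
One deterministic forecast-free controller has regret
$O(\Lambda(\Phi(w)+\tau^2))$ for all $w$ (Theorem~\ref{thm:upper}). If every $D$
consecutive periods supply $\Omega(D)$ resource, this is
$O(\Lambda(\tau\sqrt{DT}+\tau^2))$. The two rates in \cite{asgari2026sdac} thus
correspond to droughts of length $1$ and $\tau$.

\item \textbf{Value of a forecast.}
No forecast-free controller matches $R_H(w)$ on all sequences within a factor
$o(\Lambda)$. The worst ratio between $R_H(w)$ and $R_1(w)$ also has order
$\Lambda$ (Theorem~\ref{thm:value}). Both statements allow an additive term
independent of $T$.
\end{itemize}

\subsection{Related Work}

\paragraph{Online storage control}
Disturbance-action policies were used for adversarial control by Agarwal et al.\
\cite{agarwal2019}. Our model and policy class come from \cite{asgari2026sdac}. The
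closest result is \cite{asgari2026cumulative}. We borrow from its lower bound the
device of a certain holding cost followed by a random reward. That construction
chooses arrivals that vanish during both phases. We must handle a prescribed
arrival sequence, whose inflow lets the controller recover from a wrong guess. The
upper bounds of both papers are the same for all arrival sequences.

\paragraph{Inventory management}
An inventory can fall only through demand, much as our state can rise only through
arrivals. Huh and Rusmevichientong \cite{huh2009} bound the resulting tracking error
by a queue. Hihat et al.\ \cite{hihat2023} formulate an adversarial version. Pineci
and Xu \cite{pineci2026} extend the queueing analysis to convex capacity sets and
obtain tight dependence on a demand probability. Ichikawa et al.\
\cite{ichikawa2026} obtain regret proportional to the square root of a sell-out
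period, which parallels our Corollary~\ref{cor:drought}. These works state rates
for classes of demand processes, and their static comparator is a constant level.
Our comparators are delayed copies of the arrivals, and this causes the dependence
on $H$.

\paragraph{Transductive learning}
The effect of revealing inputs but not labels in advance is studied in
transductive online learning \cite{bendavid1997,hanneke2023,raman2025}. Those
comparisons take the worst input sequence for each learner. Here that ratio is
constant by \cite{asgari2026cumulative}, so we compare the learners on the same
sequence.

\paragraph{Techniques}
Exponential weights on a tree appear in algorithmic chaining \cite{cesa2017} and
nested bandits \cite{martin2022}. Discarding a gradient that points out of the
feasible set follows Cutkosky \cite{cutkosky2020}. Our staged binary search follows
Ben-David et al.\ \cite{bendavid2009}. We analyze the informed controller by minimax
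duality and an entropy bound on posterior movement, as in
\cite{russo2016,bubeck2015}, together with Kingman's second-moment argument for
queues \cite{kingman1962}.

\section{Model and Regret Benchmark}

Write $[n]=\{1,\ldots,n\}$ and $[z]_+=\max\{z,0\}$. Fix $\alpha\in[1/2,1)$ and a known
horizon $T$. The system is
\begin{equation}
x_1=0,\qquad x_{t+1}=\alpha x_t-u_t+w_t,\qquad 0\le u_t\le\alpha x_t,\qquad
w_t\in[0,1],
\end{equation}
with $w_t=0$ for $t\le0$. After choosing $u_t$, the controller sees $w_t$ and a convex
cost $c_t$, and pays $c_t(x_t,u_t)$. At each feasible pair it can obtain a
subgradient $(\zeta^x_t,\zeta^u_t)$ with $|\zeta_t^x|\le L_x$ and
$|\zeta^u_t|\le L_u$. The letters $c,C$ denote positive constants that depend only on
$L_x,L_u>0$ and may change between occurrences.

For $H\in\{1,2,\ldots\}\cup\{\infty\}$, an SDAC policy \cite{asgari2026sdac} uses
$u_t=\sum_{d=1}^Hm_d\alpha^dw_{t-d}$, where $m_d\ge0$ and $\sum_dm_d\le1$. The regret
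$\Reg$ is the controller's total cost minus the least total cost of such a policy
along its own trajectory. Define
\begin{equation}
R_H(w)\triangleq\inf_{\text{informed controllers}}\ \sup_{c_1,\ldots,c_T}\E[\Reg].
\end{equation}
Controllers may be randomized, and the costs are fixed before the run.

The \emph{value of a forecast}, $\rho_{\rm f}(\alpha,H)$, is the infimum of the numbers
$\rho\ge0$ with the following property. There is a constant $b$, independent of $T$,
such that for every $T$ some forecast-free controller satisfies
\begin{equation}
\E[\Reg]\le\rho R_H(w)+b\qquad\text{for all arrivals and costs.}
\end{equation}
The \emph{price of memory}, $\rho_{\rm m}(\alpha,H)$, is defined in the same way by the
inequality $R_H(w)\le\rho R_1(w)+b$. Throughout,
\begin{equation}
\tau\triangleq\frac1{1-\alpha},\qquad n\triangleq\min\{H,\lceil\tau\rceil\},\qquad
\Lambda\triangleq\log\Bigl(2+\frac{n^2}{\tau}\Bigr).
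\end{equation}
Note that $1/4\le\alpha^\tau\le1/e$ and $\alpha^n\ge1/8$.

\section{Release Paths and Arrival Complexity}
\label{sec:paths}

Appendix~\ref{app:paths} proves the lemmas of this section.

\subsection{From Storage Control to a Linear Game}
Let $r_t=\sum_{j\ge0}\alpha^jw_{t-1-j}\le\tau$ be the state when nothing is released.
The \emph{release path} of a controller is $y_t=\alpha y_{t-1}+u_t$, with $y_0=0$. Then
$x_t=r_t-y_{t-1}$, and feasibility is equivalent to
\begin{equation}\label{eq:feasible}
\alpha y_{t-1}\le y_t\le\alpha r_t .
\end{equation}
The policy $u_t=\alpha^dw_{t-d}$, which we call \emph{delay $d$}, has release path
\begin{equation}\label{eq:delay}
y^d_t=\alpha^dr_{t+1-d}=\sum_{s\le t-d}\alpha^{t-s}w_s .
\end{equation}
Set $y^0=0$. Every SDAC release path is a convex combination of the paths $y^d$,
$0\le d\le H$. For $\gamma_t\in[-1,1]$, the costs $c_1=0$ and
$c_{t+1}(x,u)=-L_x\gamma_tx$ give
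\begin{equation}\label{eq:linear}
\Reg=L_x\max_{0\le d\le H}\sum_{t<T}\gamma_t(y_t-y_t^d).
\end{equation}

Linear losses also suffice for upper bounds. A \emph{rule} on an interval
$\mathcal T=[t_1,t_2]$ deterministically outputs $\bar Y_t\ge0$ from the available
arrival information and $\gamma_{t_1},\ldots,\gamma_{t-2}$. It must satisfy
$\bar Y_t\ge\alpha\bar Y_{t-1}$ for $t_1<t\le t_2$. It has \emph{bound} $\Gamma$ if
\[
\sum_{t\in\mathcal T}\gamma_t(\bar Y_t-y^d_t)\le\Gamma
\qquad\text{for all }\gamma\in[-1,1]^{\mathcal T}\text{ and }0\le d\le H .
\]

\begin{lemma}[Reduction to rules]\label{lem:reduction}
Suppose $[T]$ is partitioned into intervals that carry rules with bounds
$\Gamma_1,\Gamma_2,\ldots$. The controller
\begin{equation}\label{eq:play}
y_t=\max\bigl\{\alpha y_{t-1},\min\{\bar Y_t,\alpha r_t\}\bigr\},
\end{equation}
with the feedback specified in the proof, is feasible and satisfies
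$\Reg\le(L_x+2L_u)\sum_i(\Gamma_i+\tau^2)$.
\end{lemma}

\subsection{The Arrival Complexity}
For $B\ge0$, define the queue
\begin{equation}\label{eq:queue}
Q_1(B)=0,\qquad Q_{t+1}(B)=\bigl[\alpha Q_t(B)-Bw_t\bigr]_++r_{t+1}^2 .
\end{equation}
Each $Q_t$ is continuous and nonincreasing in $B$. The \emph{arrival complexity}
$\Phi(w)$ is the unique $B\ge0$ satisfying
\begin{equation}\label{eq:phi}
\sum_{t=1}^TQ_t(B)=B^2 .
\end{equation}
Informally, a learner aiming at regret $B$ may revise its desired state upward by
$r_t^2/B$ per period. Only arrivals can carry out such a revision, and $Q_t/B$ is the
part still outstanding.

\subsection{Paths with a Reserve}
A mixture of release paths can be reweighted feasibly if every path keeps releasing
a little resource. We next perturb $r$ so that it does. For a sequence $Z$, write
\[
\Delta_jZ_t\triangleq Z_t-\alpha^jZ_{t-j}=\sum_{i=0}^{j-1}\alpha^i\Delta_1Z_{t-i}.
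\]
Let $\ell$ be the power of two in $[\sqrt\tau,2\sqrt\tau)$. Sums over $h$ range over
$\{2,4,8,\ldots,\ell\}$.

\begin{lemma}[Reserve path]\label{lem:reserve}
Let $B\ge\tau^2$ and $\sum_{t\le t_2}Q_t(B)\le B^2$. There are $Z_t,\sigma_t\ge0$, zero
for $t\le1$ and computed from $B$ and $w_1,\ldots,w_{t-1}$, such that $Z_t\le3\tau$ and
$\Delta_1Z_t\ge\sigma_t$ for $t\le t_2$, and
\begin{align}
\sum_{t\le t_2}\bigl(|Z_t-r_t|+\sigma_t\bigr)&\le CB,\label{eq:reserve-cost}\\
Z_t^2+\sum_h\frac\ell h(\Delta_{2h}Z_t)^2&\le CB\sigma_t\qquad(t\le t_2).
\label{eq:reserve-margin}
\end{align}
\end{lemma}

The reserve that pays for the sum in \eqref{eq:reserve-margin} costs
$O(B\ell^2/\tau)$. This is where the scale $\sqrt\tau$ enters the upper bound.

\section{Forecast-Free Controller}
\label{sec:controller}

Consider a finite rooted tree whose internal nodes $v$ have temperatures $K_v>0$ and
$\deg v$ children. Write $v\succ i$ when leaf $i$ lies below $v$. For a vector $G$
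indexed by leaves, set $\Psi_i(G)=G^i$ and
\begin{equation}
\Psi_v(G)=-K_v\log\Bigl(\frac1{\deg v}\sum_{v'\text{ child of }v}
e^{-\Psi_{v'}(G)/K_v}\Bigr).
\end{equation}
Let $\Psi$ be the function at the root. Give each leaf a path $Y^i_t\ge0$ and a margin
$\sigma^i_t\ge0$, both known at time $t$. On $\mathcal T=[t_1,t_2]$, define
\begin{equation}\label{eq:nested}
g^i_t=\gamma_tY^i_t+\sigma^i_t,\qquad G_t=\sum_{j=t_1}^tg_j,\qquad
p_t=\nabla\Psi(G_{t-2}),\qquad \bar Y_t=\ip{p_t}{Y_t}.
\end{equation}

\begin{lemma}[Feasible aggregation]\label{lem:nested}
Suppose there are numbers $b^v_t$ and $\omega^{i,v}_t$ such that, for every leaf $i$
and $t\in\mathcal T$:
\begin{enumerate}
\item[(i)] $Y^i_t\ge\alpha Y^i_{t-1}+\sigma^i_t$ if $t>t_1$;
\item[(ii)] $|Y^i_j-b^v_j|+\sigma^i_j\le\omega^{i,v}_t$ for $v\succ i$ and
$j\in\{t-2,t-1,t\}\cap\mathcal T$;
\item[(iii)] $4\sum_{v\succ i}(\omega^{i,v}_t)^2/K_v\le\sigma^i_t$;
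\item[(iv)] $\sum_{v\succ i}\max_{i'\prec v}\omega^{i',v}_t/K_v\le1/8$.
\end{enumerate}
Then $\bar Y_t\ge0$, $\bar Y_t\ge\alpha\bar Y_{t-1}$ for $t>t_1$, and every leaf satisfies
\[
\sum_{t\in\mathcal T}\gamma_t(\bar Y_t-Y^i_t)\le
\sum_{v\succ i}K_v\log\deg v+\sum_{t\in\mathcal T}\sigma^i_t .
\]
\end{lemma}

\paragraph{Phases}
Let $B_t$ be the least $B\in\{\tau^2,2\tau^2,4\tau^2,\ldots\}$ with
$\sum_{j\le t}Q_j(B)\le B^2$. It is nondecreasing in $t$ and depends only on arrivals
before $t$. A phase is a maximal interval on which $B_t$ has one value $B$. In that
phase, put $K=C_0B$ for a sufficiently large absolute constant $C_0$.

\paragraph{Tree}
Let $J=\lceil\min\{H,T\}/n\rceil-1$. If $J\ge1$, then $n\ge\tau$. Hence,
\begin{equation}\label{eq:spine}
\alpha^{jn}\le e^{-j}\qquad(0\le j\le J).
\end{equation}
The tree has a spine $v_0,\ldots,v_J$, with root $v_0$ and $K_{v_j}=2^{-j}K$. One child
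of $v_j$ is $v_{j+1}$, where $v_{J+1}$ is a null leaf with zero path and margin. Its
other children are the roots of $\lceil n/\ell\rceil$ complete binary trees with
$\ell$ leaves each. Their leaves are labeled, in order, by the delays
$jn+1,jn+2,\ldots$. A binary node with $h$ leaves below it has temperature $Kh/\ell$.

\paragraph{Action selection}
Take $Z,\sigma$ from Lemma~\ref{lem:reserve}. A leaf $i$ labeled $d$ uses
\begin{equation}\label{eq:leaves}
Y^i_t=\alpha^dZ_{t+1-d},\qquad\sigma^i_t=\alpha^d\sigma_{t+1-d}.
\end{equation}
The controller restarts \eqref{eq:nested} in each phase and acts by \eqref{eq:play}.

\section{Regret Upper Bounds}

Lemma~\ref{lem:nested} and the following results are proved in
Appendix~\ref{app:upper}.

\begin{theorem}[Regret on every arrival sequence]\label{thm:upper}
The controller of Section~\ref{sec:controller} is forecast-free and feasible. For
all arrivals and costs,
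\[
\Reg\le C\Lambda\bigl(\Phi(w)+\tau^2\bigr).
\]
\end{theorem}

\begin{corollary}[Bounded droughts]\label{cor:drought}
Suppose every $D$ consecutive arrivals in $[T]$ have average at least
$\bar w\in(0,1]$. Without knowing $D$ or $\bar w$, the controller achieves
\[
\Reg\le C\Lambda\bigl(\tau\sqrt{DT}+\tau^2/\bar w\bigr).
\]
\end{corollary}

\begin{remark}[Comparison with worst-case rates]
The $\Omega(\tau\sqrt T)$ bound of \cite{asgari2026sdac} is proved with $w\equiv1$. For
$T\ge\tau^2$ and $H\le\sqrt\tau$, Corollary~\ref{cor:drought} attains this rate
whenever the arrivals are bounded below by a positive constant. In general,
$Q_t\le\tau^3$ gives $\Phi(w)\le\tau^{3/2}\sqrt T$. Thus, for $T\ge\tau$, our guarantee
is at worst a factor $O(\Lambda)$ above that of \cite{asgari2026cumulative}.
\end{remark}

\section{Minimax Regret Lower Bounds}
\label{sec:lower}

Appendix~\ref{app:lower} contains the proofs not given here.

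\begin{theorem}[Lower bound for informed controllers]\label{thm:lower}
For every $T$, $H$, and $w$, we have $R_H(w)\ge R_1(w)\ge c\,\Phi(w)$.
\end{theorem}

For $H\le\sqrt\tau$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine
$R_H(w)+\tau^2$ up to constants. For longer memory they leave a factor $\Lambda$. Our
main result shows that this factor is necessary in two different senses.

\begin{theorem}[Value of a forecast and price of memory]\label{thm:value}
For every $\alpha\in[1/2,1)$ and $1\le H\le\infty$,
\[
c\Lambda\le\rho_{\rm f}(\alpha,H)\le C\Lambda,\qquad
c\Lambda\le\rho_{\rm m}(\alpha,H)\le C\Lambda .
\]
\end{theorem}

To construct the hard arrivals, assume that $n^2/\tau$ exceeds a large absolute
constant. Since $n^2/\tau\le2n\le4\tau$, both $n$ and $\tau$ are then large. Put
\[
k=\bigl\lfloor\tfrac1{24}\log_2(n^2/\tau)\bigr\rfloor,\qquad N=2^k,\qquad
D=\lfloor n/(30N^3)\rfloor .
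\]
Then $D^2\ge n^2(n^2/\tau)^{-1/4}/3600$, and therefore
\begin{equation}\label{eq:sizes}
k\ge c\Lambda,\qquad D^2\ge k\tau,\qquad D^2\ge kn\log n .
\end{equation}
For $0\le\lambda<N$, let $a_\lambda=10D(1+\lambda+2N\lambda^2)$. These increasing
multiples of $10D$ are at most $2n/3$. They form a Sidon set:
\begin{equation}\label{eq:sidon}
a_\lambda-a_\mu=a_{\lambda'}-a_{\mu'}\ne0\quad\Longrightarrow\quad\lambda=\lambda' .
\end{equation}
Indeed, dividing by $10D$ and reducing modulo $2N$ gives
$\lambda+\mu'=\lambda'+\mu$. The sums of squares then agree as well, so
$\{\lambda,\mu'\}=\{\lambda',\mu\}$.

The horizon has $k$ \emph{stages}, each consisting of $M$ \emph{cycles} of
$3\lceil\tau\rceil$ periods. The \emph{position} of a time is its index within its
cycle, starting from $1$. Set
\[
\beta=\tau^{-3},\qquad\delta=10^{-3}/(D\sqrt M),
\]
with $M$ large enough that $\delta\le\beta$. By \eqref{eq:sizes}, $T\le\delta^{-2}$.

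For a dyadic interval $I\subseteq\{0,\ldots,N-1\}$ with lower half $I^-$ and upper half
$I^+$, let $s_I=a_{\max I^-}+5D$. A \emph{branch} $\mathbf I=(I_1,\ldots,I_{k+1})$ has
$I_1=\{0,\ldots,N-1\}$ and $I_{j+1}\in\{I_j^-,I_j^+\}$. A time in stage $j$ is \emph{dry}
if its position is within $D$ of some $a_\lambda$ with $\lambda\in I_j$. For $t$ in stage
$j$, define
\begin{align}
w^\circ_t&=\delta+\tfrac12\ind{t\text{ has position }n},\\
w^{\mathbf I}_t&=\delta+\tfrac12\ind{t\text{ has position }s_{I_j}}
+\beta\,\ind{t\text{ is not dry}}.
\end{align}
We call the terms of size $1/2$ \emph{spikes}.

\begin{lemma}[Binary search over delays]\label{lem:search}
We have $R_H(w^\circ)\ge ck/\delta$. Moreover, every forecast-free controller has
$\E[\Reg]\ge ck/\delta$ for some $w^{\mathbf I}$ and some fixed cost sequence.
\end{lemma}

\begin{lemma}[Short memory or a forecast defeats the search]\label{lem:informed}
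If $M$ is sufficiently large in terms of $\alpha$ and $n$, then
$R_1(w^\circ)\le C/\delta$, and $R_H(w^{\mathbf I})\le C/\delta$ for every branch
$\mathbf I$.
\end{lemma}

The idea is that the adversary can search only among delays that are all replaying
a drought at the same moment. It therefore arranges later droughts to fit the delays
that survived earlier stages. If the droughts are announced, the Sidon property
leaves only one branch along which the search can continue.

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Theorems~\ref{thm:upper} and~\ref{thm:lower} give a forecast-free controller with
regret at most $C\Lambda(R_1(w)+\tau^2)$. Since $R_1\le R_H$, both upper bounds follow.
Both ratios are at least $1$, because $R_1(w)\ge c(\sum_tr_t^2)^{1/2}$ is unbounded.
This proves the lower bounds when $n^2/\tau$ is at most a constant. Otherwise, apply
Lemmas~\ref{lem:search} and~\ref{lem:informed} and let $M\to\infty$. Then
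$1/\delta\to\infty$, so the additive constant is negligible and both ratios are at
least $ck\ge c\Lambda$.
\end{proof}

\section{Discussion and Extensions}

\paragraph{Finite look-ahead}
The lower bound on $\rho_{\rm f}$ persists for controllers that see arrivals $W=o(T)$
periods ahead. In the proof of Lemma~\ref{lem:search}, place no bets in the last
$\lceil W/(3\lceil\tau\rceil)\rceil=o(M)$ cycles of each stage. The look-ahead then
reveals nothing about a sign before its bet, and the estimate changes by
$o(k/\delta)$. The arrival sequences are unchanged, so Lemma~\ref{lem:informed}
still applies.

\paragraph{Limitations}
We treat $L_x$ and $L_u$ as constants, and we have not optimized the additive term
$\tau^2$. The informed controller in Lemma~\ref{lem:informed} comes from the minimax
theorem and serves only to prove the separation. For $H\gg\sqrt\tau$, we do not have a
formula that gives $R_H(w)$ within a constant on each sequence.

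\section{Conclusion}
The difficulty of learning an SDAC policy on a given supply is described, up to the
factor $\Lambda$, by a single queue. A forecast-free controller attains this
description. A perfect forecast can improve on every such controller by a factor of
order $\log(2+\min\{H,\tau\}^2/\tau)$ and, apart from an additive constant, by no
more.

\appendices

\section{Proofs for Release Paths and Arrival Complexity}
\label{app:paths}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Since $r_t\ge\alpha r_{t-1}$, induction gives \eqref{eq:feasible}. Let $L=L_x+2L_u$.
Take subgradients at the realized pairs, with $\zeta^x_{T+1}=\zeta^u_{T+1}=0$, and put
\[
\hat\gamma_t=(\zeta^u_t-\alpha\zeta^u_{t+1}-\zeta^x_{t+1})/L\in[-1,1].
\]
This number is known before action $t+2$. Convexity and the identities
$x_t=r_t-y_{t-1}$ and $u_t=y_t-\alpha y_{t-1}$ give
\[
\Reg\le L\max_{0\le d\le H}\sum_{t=1}^T\hat\gamma_t(y_t-y^d_t).
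\]
Feed the rule $\gamma_t=0$ if $\bar Y_t>\alpha r_t$ and $\hat\gamma_t<0$, and
$\gamma_t=\hat\gamma_t$ otherwise. Let $\hat y_t=\min\{\bar Y_t,\alpha r_t\}$. Because
$y^d_t\le\alpha r_t$, in either case
\[
\hat\gamma_t(\hat y_t-y^d_t)\le\gamma_t(\bar Y_t-y^d_t).
\]
Within an interval starting at $t_1$, we have $\hat y_t\ge\alpha\hat y_{t-1}$ for
$t>t_1$. Hence $0\le y_t-\hat y_t\le\alpha(y_{t-1}-\hat y_{t-1})$, and so
$y_t-\hat y_t\le\alpha^{t-t_1}\tau$. These errors total at most $\tau^2$ per interval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
All times are at most $t_2$, and all sequences vanish for $t\le1$.

\emph{Step 1: a steady release.}
Let $\psi_t=Q_t/r_t$. If $r_t=0$, then $Q_t=0$ and we set $\psi_t=0$. From
$Q_t\le\alpha Q_{t-1}+r_t^2$ and $r_t\ge\alpha r_{t-1}$, we get
$\psi_t\le\psi_{t-1}+r_t$. Thus $\psi_t^2-\psi_{t-1}^2\le2r_t\psi_t=2Q_t$, and
$\psi_t\le\sqrt2B$. Put $X_t=r_t+Q_t/B$ and $U_t=\Delta_1X_t$. Using
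\eqref{eq:queue} and $r_t^2\le Q_t$,
\begin{equation}\label{eq:X}
r_t\le X_t\le3r_t,\qquad U_t\ge\frac{r_t^2}B\ge\frac{X_t^2}{9B},\qquad
\sum_t(X_t-r_t)\le B,\qquad\sum_tX_t^2\le9B^2 .
\end{equation}

\emph{Step 2: postponing part of each release.}
For $j\ge0$, let $\kappa_j=\sum_h(\ell/h)\ind{j<2h}$. Then $\kappa_j\le\ell$, and
$\kappa_j=0$ for $j\ge2\ell$. Also,
\[
\bar\kappa\triangleq\sum_j\kappa_j=2\ell\log_2\ell\le\ell^2\le4\tau,\qquad
\sum_jj\kappa_j\le4\ell^2\le16\tau .
\]
Define
\[
\nu_t=\frac{U_tX_t}{24B},\qquad S_t=\sum_{j\ge0}\alpha^j\kappa_j\nu_{t-j},\qquad
Z_t=X_t-\sum_{j\ge0}\alpha^j\nu_{t-j}\sum_{i>j}\kappa_i,\qquad
\sigma_t=\frac{X_t^2}{18B}+S_t .
\]
Since $X_t\le3\tau$ and $B\ge\tau^2$, we have $\bar\kappa\nu_t\le U_t/2$. Therefore,
\begin{equation}\label{eq:dZ}
\Delta_1Z_t=U_t-\bar\kappa\nu_t+S_t\ge\sigma_t,
\end{equation}
and $0\le Z_t\le X_t\le3\tau$. Next, $U_tX_t\le X_t^2-\alpha^2X_{t-1}^2$ gives
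\[
\sum_tU_tX_t\le\frac2\tau\sum_tX_t^2+9\tau^2\le\frac{27B^2}\tau .
\]
Hence,
\[
\sum_t(X_t-Z_t+S_t)\le\Bigl(\bar\kappa+\sum_jj\kappa_j\Bigr)\sum_t\nu_t\le CB.
\]
Together with \eqref{eq:X}, this proves \eqref{eq:reserve-cost}.

\emph{Step 3: the margin.}
By \eqref{eq:dZ}, $0\le\Delta_{2h}Z_t\le\Delta_{2h}X_t+\sum_{j<2h}\alpha^jS_{t-j}$.
Expanding the square and using $\sum_{i\ge j}\alpha^iU_{t-i}\le X_{t-j}$ gives
\[
(\Delta_{2h}X_t)^2\le2\sum_{j<2h}\alpha^jU_{t-j}X_{t-j},\qquad\text{so}\qquad
\sum_h\frac\ell h(\Delta_{2h}X_t)^2\le48BS_t .
\]
For $j<4\ell\le8\tau$, we have $X_{t-j}\le\alpha^{-j}X_t\le CX_t$. Thus,
\[
\sum_{j<2h}\alpha^jS_{t-j}\le2h\ell\sum_{j<4\ell}\alpha^j\nu_{t-j}\le Ch\ell X_t^2/B .
\]
Squaring and summing with weights $\ell/h$ yields at most
$C\ell^4X_t^4/B^2\le CX_t^2$, since $\ell^2X_t\le12B$. The left side of
\eqref{eq:reserve-margin} is therefore at most $C(X_t^2+BS_t)\le CB\sigma_t$.
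\end{proof}

\section{Proofs for the Controller and the Regret Upper Bounds}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
At a node $v$, let $q_{v'}\propto e^{-\Psi_{v'}/K_v}$ be a distribution on its
children. With dots denoting derivatives in a direction $f$,
\[
\dot\Psi_v=\sum_{v'}q_{v'}\dot\Psi_{v'},\qquad
\frac{\dot q_{v'}}{q_{v'}}=\frac{\dot\Psi_v-\dot\Psi_{v'}}{K_v},\qquad
\ddot\Psi_v=\sum_{v'}q_{v'}\ddot\Psi_{v'}
-\frac{\operatorname{Var}_q(\dot\Psi_{v'})}{K_v}.
\]
Thus $p=\nabla\Psi$ is the distribution on leaves obtained by multiplying the $q$'s
along paths, and $\dot\Psi_v$ is the conditional mean of $f$ below $v$. Moreover,
$\Psi$ is concave. For any numbers $b_v$, these identities and Jensen's inequality give
\begin{equation}\label{eq:hessian}
-\nabla^2\Psi[f,f]\le\sum_ip^i\sum_{v\succ i}\frac{(f^i-b_v)^2}{K_v},\qquad
\Bigl|\frac{\dot p^i}{p^i}\Bigr|\le
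2\sum_{v\succ i}\max_{i'\prec v}\frac{|f^{i'}-b_v|}{K_v}.
\end{equation}

Fix $t$ and put $\bar\sigma_t=\sum_ip^i_t\sigma^i_t$. Call $f$ \emph{small} if there are
$b_v$ with $|f^i-b_v|\le\omega^{i,v}_t$ for all $v\succ i$. Small vectors form a convex
set containing $0$. By (ii), it contains $Y_j$ and $g_j$ for
$j\in\{t-2,t-1,t\}\cap\mathcal T$. Set $g_j=0$ for $j<t_1$.

Let $f,f'$ be small and $|\theta|\le2$. By (iv) and \eqref{eq:hessian},
$\nabla\Psi(G_{t-2}+\theta f)\le2p_t$ coordinatewise. By (iii), both
$-\nabla^2\Psi[f,f]$ and $-\nabla^2\Psi[f',f']$ are at most $\bar\sigma_t/2$ at this
point. Cauchy--Schwarz and integration in $\theta$ give
\begin{equation}\label{eq:move}
\bigl|\ip{\nabla\Psi(G_{t-2}+\theta f)-p_t}{f'}\bigr|\le|\theta|\bar\sigma_t/2 .
\end{equation}
For $t>t_1$, take $\theta=-1$, $f=g_{t-2}$, and $f'=Y_{t-1}$. With (i), this gives
\[
\bar Y_t\ge\alpha\ip{p_t}{Y_{t-1}}+\bar\sigma_t\ge\alpha\bar Y_{t-1}.
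\]
Next take $\theta=2$, $f=(g_{t-1}+g_t)/2$, and $f'=g_t$. By concavity,
\[
\Psi(G_t)-\Psi(G_{t-1})\ge\ip{\nabla\Psi(G_t)}{g_t}\ge
\ip{p_t}{g_t}-\bar\sigma_t=\gamma_t\bar Y_t .
\]
Sum over $t$, and use $\Psi(0)=0$ and
$\Psi(G)\le G^i+\sum_{v\succ i}K_v\log\deg v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a phase with value $B$. Lemma~\ref{lem:reserve} applies up to its end and gives
condition (i) of Lemma~\ref{lem:nested}. For the null leaf, take $\omega=0$. Consider
a leaf $i$ labeled $d$ in a binary tree attached to $v_j$, and let $t'=t+1-d$.

At a spine node, take $b^v_t=0$ and $\omega^{i,v}_t=8\alpha^dZ_{t'}$. Condition (ii)
holds because $\sigma_{t'-s}\le Z_{t'-s}\le4Z_{t'}$ for $s\in\{0,1,2\}$.

At a binary node with $h$ leaves, let $b^v$ be the path of its longest delay $d+m$,
where $0\le m<h$. Take $\omega^{i,v}_t=8\alpha^d\Delta_{2h}Z_{t'}$. For
$s\in\{0,1,2\}$,
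\[
0\le Y^i_{t-s}-b^v_{t-s}=\alpha^d\Delta_mZ_{t'-s}
\le\alpha^{d-s}\Delta_{m+s}Z_{t'}\le4\alpha^d\Delta_{2h}Z_{t'} .
\]
The same bound holds for $\sigma^i_{t-s}\le\alpha^d\Delta_1Z_{t'-s}$, which proves (ii).

By \eqref{eq:spine}, $2^j\alpha^d\le1$. The left side of (iii) is thus at most
\[
\frac{512\,\alpha^d}{K}\Bigl(Z_{t'}^2+\sum_h\frac\ell h(\Delta_{2h}Z_{t'})^2\Bigr)
\le\frac{CB}K\,\sigma^i_t .
\]
Since $\omega^{i,v}_t\le24\tau\alpha^d$, the left side of (iv) is at most
$24\tau(\ell+\sum_{j\ge0}(2/e)^j)/K\le CB/K$. Both conditions hold when $C_0$ is large.

Finally,
\[
\sum_{v\succ i}K_v\log\deg v\le2K\log(1+\lceil n/\ell\rceil)+2K\log2\le C\Lambda B .
\]
Every delay up to $\min\{H,T\}$ labels a leaf, and delays beyond $T$ have zero path.
By Lemma~\ref{lem:nested}, \eqref{eq:delay}, and \eqref{eq:reserve-cost}, the phase
carries a rule with bound $C\Lambda B$. The values $B$ over all phases sum to at most
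$2B_T\le2\max\{\tau^2,2\Phi(w)\}$. Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:drought}]
Let $B=\max\{\tau^2/\bar w,\tau\sqrt{DT}\}$. Given $t$, let $s\le t$ be the last time
with $Q_s(B)=r_s^2$. Then
\[
Q_t(B)\le\sum_{j=s}^tr_j^2-B\sum_{j=s}^{t-1}w_j
\le\tau^2\bigl(t-s+1-D\lfloor(t-s)/D\rfloor\bigr)\le\tau^2D .
\]
Thus $\sum_tQ_t(B)\le B^2$ and $\Phi(w)\le B$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\section{Proofs for the Minimax Regret Lower Bounds}
\label{app:lower}

For independent uniform signs, Khintchine's inequality \cite{szarek1976} states that
$\E|\sum_i\xi_iA_i|\ge(\sum_iA_i^2/2)^{1/2}$. Our signs are independent of the
controller's randomization, so a bound on average over the signs holds for some fixed
realization.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The policy classes are nested, so $R_H\ge R_1$. Let $B=\Phi(w)>0$ and $Q_t=Q_t(B)$.

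A single random sign $\gamma_t$ in \eqref{eq:linear} gives $R_1(w)\ge L_x\alpha r_t/2$
for $t<T$. The single cost $c_T=\xi L_uu$ gives $R_1(w)\ge L_u\alpha w_{T-1}/2$. Since
$r_T\le r_{T-1}+w_{T-1}$, we have $R_1(w)\ge c\max_tr_t$. We may therefore assume that
$r_t\le B/24$ for all $t\in[T]$.

\emph{Blocks.}
Partition $[T]$ into blocks by starting a new one at each $s$ with $Q_s=r_s^2$. For
$t$ in the block starting at $s$, unrolling \eqref{eq:queue} gives
\begin{equation}\label{eq:busy}
Q_t+B(r_t-\alpha^{t-s}r_s)=\sum_{j=s}^t\alpha^{t-j}r_j^2\le r_t\sum_{j=s}^tr_j .
\end{equation}
Both terms on the left are nonnegative. The \emph{mass} $A$ of a block is the sum of
its $r_t$. By \eqref{eq:busy}, the $Q_t$ in a block sum to at most $A^2$. Let $W_t$ be
the Euclidean norm of the vector of masses after deleting all times beyond $t$. Then
$W_1=0$, $W_T\ge B$ by \eqref{eq:phi}, and $W_t-W_{t-1}\le B/24$. Hence some $t<T$ has
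$W\triangleq W_t\in[B/24,B/12]$. Delete all later times and all blocks of zero mass.
Every remaining $r_t$ is positive.

\emph{One bet per block.}
Fix a remaining block with mass $A$, and let $\varrho_t=y_t/(\alpha r_t)\in[0,1]$. For
$j\le t$ in the block, \eqref{eq:feasible} and \eqref{eq:busy} give
\begin{equation}\label{eq:irreversible}
\varrho_t\ge\varrho_j\frac{\alpha^{t-j}r_j}{r_t}
\ge\varrho_j\frac{\alpha^{t-s}r_s}{r_t}\ge\varrho_j-\frac AB .
\end{equation}
Choose a weighted median $t_0$, so that the parts $t\le t_0$ and $t\ge t_0$ of the block
each have mass at least $A/2$. Choose $\mu_\pm\in(0,1/2]$ with
$\mu_-\sum_{t\le t_0}r_t=\mu_+\sum_{t\ge t_0}r_t=A/4$, summing within the block. With a
fresh sign $\xi$, set on the block
\[
\gamma_t=-\mu_-\ind{t\le t_0}+(1+\xi)\mu_+\ind{t\ge t_0}\in[-1,1].
\]
Set $\gamma_t=0$ at deleted times. By \eqref{eq:irreversible}, the controller's loss
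$\sum\gamma_ty_t$ on the block is at least
\[
\frac{\alpha A}4\Bigl[-\Bigl(\varrho_{t_0}+\frac AB\Bigr)
+(1+\xi)\Bigl(\varrho_{t_0}-\frac AB\Bigr)\Bigr].
\]
Since $\varrho_{t_0}$ is independent of $\xi$, this has mean $-\alpha A^2/(2B)$. The path
$y^0$ loses $0$, and $y^1$ loses $\alpha\xi A/4$. Summing over blocks and comparing with
the better of these two paths gives
\[
\frac{R_1(w)}{L_x}\ge\frac{\alpha W}{8\sqrt2}-\frac{\alpha W^2}{2B}
\ge\frac{\alpha W}{24}\ge\frac{\alpha B}{576}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Draw one sign $\xi$ per cycle. Let $I_{j+1}=I_j^+$ if the signs of stage $j$ have negative
sum, and $I_{j+1}=I_j^-$ otherwise. Write $I_{k+1}=\{\lambda^*\}$. Use either $w^\circ$
or $w^{\mathbf I}$ for this random branch. In both cases, the arrivals in a stage depend
only on signs from earlier stages.

In each cycle of stage $j$, let $t_0$ be the time $n-s_{I_j}$ periods after the spike.
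Place the bet
\[
\gamma_t=\frac{\alpha^{t_0-t}}8\Bigl(-\ind{t_0-D\le t<t_0}
+(1+\xi)\ind{t_0\le t<t_0+D}\Bigr).
\]
It lies strictly inside the cycle, and $|\gamma_t|\le1$ because $D\le\tau$. For a
feasible path, $\alpha^{t_0-t}y_t$ is nondecreasing, so the loss on the bet is at least
$\xi Dy_{t_0}/8$. The value $y_{t_0}$ is independent of $\xi$, both for an informed
controller on $w^\circ$ and for a forecast-free controller on $w^{\mathbf I}$. The
controller's expected loss is therefore nonnegative.

For $\lambda\in I_j$, consider the delay $d_\lambda=n-a_\lambda\in[n]$. During the bet it
releases only arrivals equal to $\delta$. The increments of
$\alpha^{t_0-t}y_t^{d_\lambda}$ are thus at most $4\delta$, and its loss is at most
\[
\xi Dy^{d_\lambda}_{t_0}/8+\tfrac32D^2\delta .
\]
By time $t_0$ it has released all spikes from earlier cycles. It has released the current
spike exactly when $\lambda\in I_j^+$. Hence, by \eqref{eq:delay},
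\[
y^{d_\lambda}_{t_0}=o+\eta_j\ind{\lambda\in I_j^+}+z^\lambda,\qquad
\eta_j=\tfrac12\alpha^{n-s_{I_j}}\ge\tfrac1{16}.
\]
Here $o$ comes from earlier spikes and does not depend on $\lambda$. The term
$z^\lambda\in[0,2\beta\tau]$ is the contribution of everything other than spikes, and is
defined for all $0\le\lambda<N$. All these coefficients are determined before stage $j$.

Take $\lambda=\lambda^*$, multiply by $\xi$, and sum over cycles. The first term has mean
zero. In each stage, the second equals $\eta_j\min\{0,\sum\xi\}$, whose mean is at most
$-\sqrt M/(32\sqrt2)$. The third has mean at most
\[
\sum_\lambda\E\Bigl|\sum\xi z^\lambda\Bigr|\le2N\beta\tau\sqrt{kM}\le2\sqrt{kM}/\tau .
\]
Since $\tau$ is large, \eqref{eq:linear} gives
\[
\frac{\E[\Reg]}{L_x}\ge kD\sqrt M\Bigl(\frac1{256\sqrt2}-\frac1{4\tau}
-\frac{3}{2000}\Bigr)\ge\frac{kD\sqrt M}{1000}=\frac{10^{-6}k}\delta .\qedhere
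\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:informed}]
For $w^\circ$, we have $r_t\le2$ and $w_t\ge\delta$, so $Q_t(4/\delta)=r_t^2\le4$. Since
$T\le\delta^{-2}$, it follows that $\Phi(w^\circ)\le4/\delta$.
Theorem~\ref{thm:upper} with $H=1$ gives the first claim for large $M$.

Now fix a branch and let $w=w^{\mathbf I}$. Steps 1--4 construct a rule $V$ on $[T]$
such that, with $V_0=0$,
\begin{equation}\label{eq:V}
\alpha V_{t-1}+\frac\delta{16}\le V_t\le2,\qquad
\sum_{t=1}^T\gamma_t(V_t-y^d_t)\le\frac C\delta\quad(d\in[n]).
\end{equation}
Step 5 extends it to all delays. In Steps 1--4 only, set $w_t=\delta+\beta$ for $t\le0$,
regard these times as not dry, and define $y^d_t$ by the sum in \eqref{eq:delay}. This
changes the sum in \eqref{eq:V} by at most $2\beta\tau^2\le1$. Let $\mathbf y_t$ and
$\mathbf u_t$ be the vectors with entries $y^d_t\in[0,2]$ and $\alpha^dw_{t-d}$, for
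$d\in[n]$. Then $\mathbf y_t=\alpha\mathbf y_{t-1}+\mathbf u_t$.

\emph{Step 1: duality.}
It suffices to treat $\gamma\in\{\pm1\}^T$. For general $\gamma$, average the rule over
independent signs with means $\gamma_t$. This preserves \eqref{eq:V}, because $V_t$ does
not use the $t$-th sign. The rules obeying the first part of \eqref{eq:V} form a compact
convex set, and the sum in \eqref{eq:V} is affine in the rule. By the minimax theorem, it
suffices to find, for each joint law of $(\gamma,d^*)$ on $\{\pm1\}^T\times[n]$, such a
rule with $\E\sum_t\gamma_t(V_t-y_t^{d^*})\le C/\delta$.

Let $\mathcal F_t$ be generated by the signs up to time $t-2$. Let $p_t$ be the law of
$d^*$ given $\mathcal F_t$, and $\pi_t=p_t-p_{t-1}$. The $\pi_t$ are martingale
differences. Pinsker's inequality and the chain rule for entropy give
\begin{equation}\label{eq:entropy}
\E\sum_t\|\pi_t\|_1^2\le2\log n .
\end{equation}
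Use the rule
\[
V_t=\max\bigl\{\alpha V_{t-1}+\delta/16,\ \ip{p_t}{\mathbf y_t}\bigr\},
\]
starting this recursion from $\ip{p_0}{\mathbf y_0}\ge0$. It obeys the first part of
\eqref{eq:V}. Let $q_t=V_t-\ip{p_t}{\mathbf y_t}\ge0$, with $q_0=0$. Since $\gamma_t$ is
$\mathcal F_{t+2}$-measurable,
\begin{equation}\label{eq:bayes}
\E\sum_t\gamma_t(V_t-y^{d^*}_t)\le\E\sum_tq_t
+\E\sum_t|\ip{p_t-p_{t+2}}{\mathbf y_t}| .
\end{equation}

The window $[t-n,t-1]$ contains at most one spike. If it contains one at time $s$, let
$F_t=[t-s]$ be the set of delays that have released it. Otherwise, let
$F_t=\emptyset$. Other spikes contribute equally to all entries of $\mathbf y_t$. Thus,
for every vector $f$ with zero sum,
\begin{equation}\label{eq:split}
|\ip f{\mathbf y_t}|\le|f(F_t)|+2\beta\tau\|f\|_1,
\end{equation}
where $f(F)=\sum_{d\in F}f(d)$. The set $F_t$ is nonempty at most $kMn$ times. By
Cauchy--Schwarz, \eqref{eq:entropy}, and \eqref{eq:sizes}, the last term of
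\eqref{eq:bayes} is at most
\[
\sqrt{8\log n}\,\bigl(\sqrt{kMn}+2\beta\tau\sqrt T\bigr)\le C/\delta .
\]

\emph{Step 2: two queues.}
With $\chi_t=-\ip{\pi_t}{\mathbf y_t}$, we have
\[
q_t=\bigl[\alpha q_{t-1}+\chi_t+\delta/16-\ip{p_{t-1}}{\mathbf u_t}\bigr]_+ .
\]
Define the set of \emph{live} delays by
\[
\mathcal A_t=\{d\in[n]:p_j(d)>n^{-2}\text{ for all }0\le j<t\}.
\]
It is $\mathcal F_{t-1}$-measurable and decreases with $t$. Call $t$ \emph{starved} if
$t-d$ is dry for every $d\in\mathcal A_t$. We always have
$\ip{p_{t-1}}{\mathbf u_t}\ge\delta/8$. If $t$ is not starved, this improves to
$\delta/8+\beta'$, where $\beta'=\beta/(8n^2)$. Induction gives $q_t\le q'_t+q''_t$,
where $q'_0=q''_0=0$ and
\[
q'_t=\bigl[q'_{t-1}+\chi_t\ind{t\text{ starved}}-\delta/16\bigr]_+,\qquad
q''_t=\alpha q''_{t-1}+[\chi_t-\beta']_+ .
\]
Since $[\chi_t-\beta']_+\le\chi_t^2/(4\beta')\le\|\pi_t\|_1^2/\beta'$, we have
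$\E\sum_tq''_t\le2\tau\log n/\beta'$. This bound does not depend on $M$, so it is at most
$1/\delta$ for large $M$. For the first queue,
\[
(q'_t)^2+\tfrac\delta8q'_t\le\bigl(q'_{t-1}+\chi_t\ind{t\text{ starved}}\bigr)^2 .
\]
The cross term has mean zero. Summing, and using \eqref{eq:split} and
\eqref{eq:entropy},
\begin{equation}\label{eq:kingman}
\frac\delta8\,\E\sum_tq'_t\le\E\sum_{t\text{ starved}}\chi_t^2
\le C+2\,\E\sum_{t\text{ starved}}\pi_t(F_t)^2 .
\end{equation}
We show that the last expectation is at most $4$. The entropy bound alone would give
only $O(\log n)$.

\emph{Step 3: delays that are not live.}
Let $\varepsilon_t=\sum_{d\notin\mathcal A_t}|\pi_t(d)|$. Once the $[0,1]$-valued
martingale $p_t(d)$ is at most $n^{-2}$, its expected remaining quadratic variation is at
most $n^{-2}$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:dead}
\E\sum_t\varepsilon_t^2\le n\cdot n\cdot n^{-2}=1 .
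\end{equation}
Call a starved time \emph{critical} if $\mathcal A_t$ meets both $F_t$ and its
complement. At any other starved time, $|\pi_t(F_t)|\le\varepsilon_t$, because $\pi_t$
has zero sum.

\emph{Step 4: the Sidon property.}
Let $t$ be critical. The spike in $[t-n,t-1]$ and the dry times $t-d$, for
$d\in\mathcal A_t$, all have positions in $[n]$ and lie within $n$ of each other. They
therefore belong to one cycle, say in stage $j$. Each $d\in\mathcal A_t$ has a unique
\emph{label} $\lambda_t(d)\in I_j$ such that the position of $t-d$ is within $D$ of
$a_{\lambda_t(d)}$. Moreover, $d\in F_t$ exactly when $\lambda_t(d)\in I_j^+$.

Let $t^*$ be the first critical time. We claim that $\lambda_t=\lambda_{t^*}$ on
$\mathcal A_t\subseteq\mathcal A_{t^*}$. Given $d\in\mathcal A_t$, choose
$d'\in\mathcal A_t$ so that exactly one of $d,d'$ lies in $F_t$. Then
$\lambda_t(d)\ne\lambda_t(d')$. Both
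\[
a_{\lambda_t(d)}-a_{\lambda_t(d')}\qquad\text{and}\qquad
a_{\lambda_{t^*}(d)}-a_{\lambda_{t^*}(d')}
\]
are multiples of $10D$ within $2D$ of $d'-d$. They are equal and nonzero, so
\eqref{eq:sidon} proves the claim.

For $j\in[k]$, define
\[
\mathcal C_j=\{d\in\mathcal A_{t^*}:\lambda_{t^*}(d)\in I_j\setminus I_{j+1}\},
\]
and let these sets be empty if there is no critical time. They are disjoint. The event
$\{t^*=t\}$ belongs to $\mathcal F_{t-1}$, and on it the sets are determined by
$\mathcal F_{t-1}$. This is where we use that the whole branch is fixed in advance.
Orthogonality of martingale differences gives
\begin{equation}\label{eq:disjoint}
\E\sum_j\sum_{t=t^*}^T\pi_t(\mathcal C_j)^2\le\E\sum_jp_T(\mathcal C_j)^2\le1 .
\end{equation}
At a critical time whose spike is in stage $j$, the claim shows that $\mathcal C_j$ agrees
on $\mathcal A_t$ with $F_t$ or with its complement. Hence
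$|\pi_t(F_t)|\le|\pi_t(\mathcal C_j)|+\varepsilon_t$. By \eqref{eq:dead} and
\eqref{eq:disjoint}, the last expectation in \eqref{eq:kingman} is at most $4$. Thus
$\E\sum_tq_t\le C/\delta$, and \eqref{eq:V} follows.

\emph{Step 5: the remaining delays.}
Use the spine of Section~\ref{sec:controller} with $K=1152/\delta$, but replace the binary
trees at $v_j$ by a single leaf $j$. Let $V^{(j)}$ be the rule $V$ fed with
$\gamma_{jn+1},\gamma_{jn+2},\ldots$, padded with zeros. For $t>jn$, set
\[
Y^j_t=\alpha^{jn}V^{(j)}_{t-jn},\qquad\sigma^j_t=\alpha^{jn}\delta/16,\qquad
\omega^{j,v}_t=3\alpha^{jn}.
\]
Set all three to zero for $t\le jn$, and take $b^v_t=0$. Conditions (i) and (ii) of
Lemma~\ref{lem:nested} follow from \eqref{eq:V}. By \eqref{eq:spine}, for $t>jn$ the left
side of (iii) is at most $72\alpha^{jn}/K=\sigma^j_t$. The left side of (iv) is at most
$12/K\le1/8$.

Since $y^{jn+d}_t=\alpha^{jn}y^d_{t-jn}$, \eqref{eq:V} gives
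$\sum_t\gamma_t(Y^j_t-y^{jn+d}_t)\le C/\delta$ for $d\in[n]$. Lemma~\ref{lem:nested}
therefore yields a rule with bound $2K\log2+T\delta/16+C/\delta\le C/\delta$. By
Lemma~\ref{lem:reduction}, $R_H(w^{\mathbf I})\le C(1/\delta+\tau^2)\le C/\delta$ for
large $M$.
\end{proof}

\end{document}
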